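\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Log}{\operatorname{Log}}

\begin{document}

\begin{center}
{\large Gaussian approximation with polylogarithmic error for eigenvalue counts on all scales in the Anderson model with a Cauchy component}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
We study the Anderson model on a cube of side $2L+1$ in $\mathbb Z^d$ with single site distribution $\mu_1*\mu_2$, where $\mu_1$ is Cauchy and $\mu_2$ is arbitrary. We prove that the number of eigenvalues in an interval, without any normalization, is within Wasserstein distance $C(\log L)^2$ of a Gaussian with the same mean and variance. The bound is uniform over all subintervals of a fixed bounded energy window. It holds at every disorder strength and needs no localization assumption. Together with a lower bound on the variance, it gives a central limit theorem with a rate, at every energy, for intervals of length $L^{-\gamma}$. The range is $0<\gamma<d$ for $d\le2$, $0<\gamma<2$ for $d=3$, and $0<\gamma<d/2$ for $d\ge4$. For shorter intervals in $d\ge3$ we obtain the central limit theorem only when the variance is much larger than $(\log L)^4$. The Gaussian approximation also holds, with an absolute constant, for any deterministic Hermitian matrix plus an i.i.d.\ Cauchy diagonal.

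\medskip
\noindent{\bf MSC (2020):} 47B80, 82B44, 60F05, 60B20.\\
{\bf Keywords:} Anderson model, Cauchy distribution, mesoscopic eigenvalue statistics, central limit theorem, number variance.

\section{Introduction}

Let $d\ge1$ and consider on $\ell^2(\mathbb Z^d)$ the operator
\begin{equation}
H^\omega=\Delta+V^\omega,\qquad (\Delta\psi)(x)=\sum_{|w-x|=1}\psi(w),\qquad (V^\omega\psi)(x)=\omega_x\psi(x).
\end{equation}
The variables $\omega_x$ are i.i.d., and their law is the single site distribution (SSD) $\mu=\mu_1*\mu_2$. The factor $\mu_1$ has the Cauchy density $g_\lambda(t)=\frac{\lambda}{\pi(t^2+\lambda^2)}$ with $\lambda>0$. Nothing is assumed about the probability measure $\mu_2$. We write $H^\omega_L$ and $\Delta_L$ for the restrictions to $\Lambda_L=\{-L,\dots,L\}^d$. The number of eigenvalues of $H^\omega_L$ in an interval $I$ is denoted by $\mathcal N_L(I)$.

Dolai \cite{D} proved two theorems about this model. The first, \cite[Theorem 1.1]{D}, concerns the mean of the spectrum. It shows that the density of states function $\rho$ is the convolution of $g_\lambda$ with the density of states measure for the SSD $\mu_2$. The second, \cite[Theorem 1.6]{D}, is a law of large numbers. For a bounded interval $I$ put $I_L=E+(2L+1)^{-\gamma}I$. Then
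\begin{equation}\label{lln}
\frac{\mathcal N_L(I_L)}{(2L+1)^{d-\gamma}}\longrightarrow\rho(E)|I|\quad\text{a.s.},\qquad\text{if } d\ge2\text{ and }0<\gamma<\frac{d-1}{2d}.
\end{equation}
Under the same hypothesis on the SSD, we describe the whole distribution of the count, on every scale, up to an error of order $(\log L)^2$.

Let $BV$ be the class of functions $f=\int 1_{[E,\infty)}\,df(E)$, where $df$ is a finite real signed Borel measure, and let $\|f\|=|df|(\R)$. This norm is invariant under translations and dilations of the energy axis. The indicator of a bounded interval $[E,E')$ has norm $2$. Endpoints will not matter, since a fixed energy is almost surely not an eigenvalue. Let $Z$ be a standard normal variable, and put
\[
d_W(X,X')=\sup_{\operatorname{Lip}\varphi\le1}|\E\varphi(X)-\E\varphi(X')|,\qquad
\mathcal G(X)=d_W\big(X-\E X,\ \sqrt{\Var X}\,Z\big).
\]
Thus the distance from the standardized variable to $Z$ is $\mathcal G(X)/\sqrt{\Var X}$. Our main result is the following.

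\begin{thm}\label{main}
Let $d\ge1$, $\lambda>0$ and $K>0$. There is $C=C(d,\lambda,K)$ such that, for every $\mu_2$, every $L\ge2$ and every $f\in BV$ with $df$ supported in $[-K,K]$,
\begin{equation}
\mathcal G\big(\Tr f(H^\omega_L)\big)\le C\,\|f\|\,(\log L)^2 .
\end{equation}
In particular $\mathcal G(\mathcal N_L(I))\le 2C(\log L)^2$ for every interval $I\subset[-K,K]$.
\end{thm}

The main step does not use the lattice. It applies to the matrices whose mean spectral distribution is computed in \cite[Corollary 1.4]{D}.

\begin{thm}\label{matrix}
There is an absolute constant $C$ with the following property. Let $A$ be a deterministic Hermitian matrix of order $N\ge2$. Let $V$ be diagonal, with i.i.d.\ Cauchy entries of any parameter $\lambda>0$. Then for every $f\in BV$,
\begin{equation}
\mathcal G\big(\Tr f(A+V)\big)\le C\,\|f\|\,(\log N)^2 .
\end{equation}
\end{thm}

\begin{rem}
If $A$ is random and independent of $V$, Theorem \ref{matrix} applies conditionally on $A$. In neither theorem can the error tend to zero. Indeed, for an integer-valued $X$ with variance at least $1$, $\mathcal G(X)$ is bounded below by a positive absolute constant, as one sees by taking $\varphi=\operatorname{dist}(\cdot\,,\mathbb Z-\E X)$.
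\end{rem}

To deduce a limit theorem we need the size of the variance. For $0<\delta\le\lambda/4$ put
\[
v_d(\delta)=\begin{cases}\delta,&d=1,2,\\ \delta^{3/2},&d=3,\\ \delta^2\log(\lambda/\delta),&d=4,\\ \delta^2,&d\ge5,\end{cases}
\qquad\qquad
\gamma_d=\begin{cases}d,&d=1,2,\\ 2,&d=3,\\ d/2,&d\ge4.\end{cases}
\]

\begin{thm}\label{variance}
Let $K>0$. There are $c=c(d,\lambda,K,\mu_2)>0$ and $C=C(\lambda)$ such that, for every $L\ge1$ and every interval $I\subset[-K,K]$ with $0<|I|\le\lambda/4$,
\begin{equation}\label{varb}
c\,|\Lambda_L|\,v_d(|I|)\le\Var\mathcal N_L(I)\le C\,|\Lambda_L|\,|I| .
\end{equation}
\end{thm}

\begin{cor}\label{clt}
Let $d\ge1$, $\lambda>0$ and $\mu_2$ be arbitrary. For a sequence of intervals $I_L$ put
\[
Z_L=\frac{\mathcal N_L(I_L)-\E\mathcal N_L(I_L)}{\sqrt{\Var\mathcal N_L(I_L)}}.
\]
\begin{itemize}
\item[(i)] Let $E\in\R$, let $I$ be a bounded interval of positive length, and let $I_L=E+(2L+1)^{-\gamma}I$ with $0<\gamma<\gamma_d$. Then $Z_L$ converges in law to $Z$. For large $L$, with $C$ independent of $L$,
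\[
d_W(Z_L,Z)\le C(\log L)^2\,L^{-\frac d2(1-\gamma/\gamma_d)} .
\]
\item[(ii)] If the $I_L$ stay in a bounded set and $\Var\mathcal N_L(I_L)/(\log L)^4\to\infty$, then $Z_L$ converges in law to $Z$. For $d\le2$ the condition on the variance holds whenever $|I_L|\le\lambda/4$ and $L^d|I_L|/(\log L)^4\to\infty$.
\end{itemize}
\end{cor}

\begin{rem}
The range of $\gamma$ in (i) strictly contains the range in \eqref{lln}. By \cite[Proposition 2.1]{D}, the mean of the left side of \eqref{lln} tends to $\rho(E)|I|$ for every $\gamma>0$. Hence the upper bound in \eqref{varb} and the Borel--Cantelli lemma recover \eqref{lln} itself, for all $0<\gamma<d-1$.
\end{rem}

\begin{rem}
For $d\le2$, part (i) covers every mesoscopic exponent. For $d\ge3$ and $\gamma_d\le\gamma<d$, Theorem \ref{main} still holds, but we do not prove an unconditional central limit theorem. Part (ii) shows that it can fail only along a subsequence on which the variance is $O((\log L)^4)$. Some restriction of this kind is natural for our method: in a three-dimensional metal the variance is predicted to be only logarithmic for $\gamma>2$, see \cite{AS,EK}.
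\end{rem}

The exact formula for the mean resolvent under Cauchy disorder is due to Lloyd \cite{L}. It was extended by Kirsch--Krishna \cite{KK} and by Dolai \cite{D}.

Gaussian fluctuations on the macroscopic scale were obtained in one dimension by Reznikova \cite{R}, Kirsch--Pastur \cite{KP} and Pastur--Shcherbina \cite{PS}. Grinshpon--White \cite{GW} treated polynomial test functions in all dimensions. Recently Su \cite{Su} treated the counting function at fixed energies on the square lattice, and \cite{BE} gives a Berry--Esseen bound for a smoothed density of states in one dimension.

In the localized regime much is known on shrinking intervals. Minami \cite{M} proved Poisson statistics at the scale of the level spacing, and Germinet--Klopp \cite{GK} described the spectrum on larger scales. The work closest to Corollary \ref{clt} is that of Grinshpon \cite{G}. He proves a central limit theorem for all $0<\gamma<d$ and any bounded single site density, at energies where the density of states is positive and the fractional moments of the Green function decay exponentially. We require a Cauchy factor in the SSD, but no property of the energy.

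Outside the localized regime, Altshuler--Shklovskii \cite{AS} predicted a variance of order $L^3|I|^{3/2}$ for diffusive samples in $d=3$. This is the order of our lower bound. Erd\H os--Knowles \cite{EK} proved such formulas, with Gaussian fluctuations, for random band matrices. Local laws and bulk universality for finite-volume Anderson models at weak disorder are studied in \cite{DU}. We know of no earlier mesoscopic central limit theorem for an Anderson model in $d\ge2$ that holds at every energy and every disorder strength.

Our proof switches on the Cauchy part of the potential through a Cauchy process, which turns $\Tr f$ into a martingale. Resolvent martingales along a flow of the disorder were used by von Soosten--Warzel \cite{SW}, and Sabot \cite{Sa} uses a Brownian interpolation of the Cauchy potential. Deducing normality from the concentration of a conditional variance is a standard principle, see Bolthausen \cite{B} and Chatterjee \cite{C}.

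The difficulty is to prove this concentration when nothing is known about the eigenvectors. We do so in Lemma \ref{key}, using an orthogonality property of vector-valued inner functions of the potential. That lemma was suggested by the theorem of Tang--Wright \cite{TW} that a quantum algorithm querying a random diagonal unitary, but not its inverse, is insensitive to a small bias of the phases. The revealment inequality of Schramm--Steif \cite{SS} was a second guide. Neither result is used in the proofs.

\section{Proof of the results}

We first compute the quadratic variation of the martingale and show that it is concentrated. This gives Theorem \ref{matrix}, from which we deduce Theorem \ref{main}. The variance bounds come last.

Division of the matrix by $\lambda$ does not affect $\|f\|$, so we take $\lambda=1$. From now on $\Delta_L$ stands for $\lambda^{-1}\Delta_L$, and $K$ and $\mu_2$ are rescaled accordingly. Matrices are indexed by a set $\Lambda$ of $N\ge2$ sites, and $\ell=1+\log N$. We write $e_x$ for the basis vectors and $\chi_x$ for the projection onto $e_x$. Vectors are identified with diagonal matrices, and inner products are linear in the second argument. Until the end of the proof of Theorem \ref{matrix}, all constants are absolute.

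For Hermitian $H$ put $G(H,z)=(H-z)^{-1}$. Let $\im z=\eta>0$, and let $V\in\mathbb C^\Lambda$ have $\im V_w\le0$ for all $w$. Then $G=(H+V-z)^{-1}$ satisfies
\begin{equation}\label{ward}
\|G\|\le\eta^{-1},\qquad \im G:=\frac{G-G^*}{2i}=G^*(\eta-\im V)G=G(\eta-\im V)G^* .
\end{equation}
Adding $u\chi_w$ to the matrix replaces $G$ by
\begin{equation}\label{rank}
G-\frac{u}{1+uG_{ww}}\,G\chi_wG .
\end{equation}

Let $P_yF(H)=\E F(H+V)$, where the $V_w$ are i.i.d.\ Cauchy with parameter $y$. The operators $P_y$ form a semigroup. If a function of $V_w$ is bounded and holomorphic on the closed lower half-plane, its average is its value at $V_w=-iy$. This gives Lloyd's formula
\begin{equation}\label{lloyd}
P_yG(\cdot,z)=G(\cdot,z+iy).
\end{equation}
Put $X_0(H)=\Tr f(H)$ and $X_\eta=P_\eta X_0$. Since Stieltjes transforms determine measures, \eqref{lloyd} yields
\begin{equation}\label{X}
X_\eta(H)=\Tr(g_\eta*f)(H)=\int\Tr\Big(\frac12+\frac1\pi\arctan\frac{H-E}{\eta}\Big)df(E).
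\end{equation}

Let $\xi_x(t)$, $x\in\Lambda$, be independent symmetric Cauchy processes with L\'evy measure $\Pi(du)=du/(\pi u^2)$. Let $\tilde n_x$ be their compensated jump measures. The variable $\xi_x(t)$ is Cauchy with parameter $t$. We set $H_t=A+\xi(t)$, so that $H_1$ has the law of $A+V$ in Theorem \ref{matrix}. By \eqref{lloyd},
\begin{equation}\label{wegner}
\E\im G_{xx}(H_{1-\eta},z)\le1\qquad\text{if }0<\eta\le1\text{ and }\im z\ge\eta .
\end{equation}
For a family $m=(m_x)$ of locally finite measures on $\R\setminus\{0\}$ define
\[
D_{x,u}F(H)=F(H+u\chi_x)-F(H),\qquad \Gamma_m(F)=\sum_x\int|D_{x,u}F|^2\,m_x(du).
\]
We write $\Gamma$ for $\Gamma_m$ when every $m_x$ is $\Pi$. For bounded Borel $F$ and $0\le t\le s$,
\begin{equation}\label{ito}
P_{s-t}F(H_t)=P_sF(A)+\sum_x\int_0^t\!\!\int D_{x,u}P_{s-t'}F(H_{t'-})\,\tilde n_x(dt',du).
\end{equation}
For $t<s$ this is It\^o's formula \cite[Chapter 4]{Ap}, because $P_yF$ is smooth in $y>0$ and in the diagonal entries. The case $t=s$ follows by martingale convergence, as there is almost surely no jump at time $s$. The It\^o isometry gives
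\begin{equation}\label{iso}
\Var F(H_s)=\int_0^s\E\,\Gamma(P_{s-t}F)(H_t)\,dt .
\end{equation}
In particular
\begin{equation}\label{sigma}
\sigma^2(A):=\Var\Tr f(H_1)=\int_0^1\E\,\Gamma(X_{1-t})(H_t)\,dt .
\end{equation}

The first lemma writes the integrand as the squared norm of a vector that depends holomorphically on the potential. Define $\theta(H,z)\in L^2(\Lambda\times(0,\infty))$ by
\[
\theta(H,z)_{x,k}=\frac{1-e^{ikG_{xx}(H,z)}}{\pi k}.
\]

\begin{lem}\label{qv}
For $\eta>0$ we have $|D_{x,u}X_\eta|\le\|f\|$ and
\begin{equation}\label{gamma}
\Gamma(X_\eta)(H)=\Big\|\int\theta(H,E+i\eta)\,df(E)\Big\|^2 .
\end{equation}
\end{lem}

\begin{proof}
We have $\det(H+u\chi_x-z)=(1+uG_{xx})\det(H-z)$, and $1+uG_{xx}$ is not real for $u\ne0$. By \eqref{X} and continuity in $u$,
\begin{equation}\label{shift}
D_{x,u}X_\eta(H)=\frac1\pi\int\im\Log\big(1+uG_{xx}(H,E+i\eta)\big)\,df(E),
\end{equation}
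with the principal logarithm. This proves the first claim.

For $\im g>0$, Frullani's integral gives, as functions in $L^2(\R,ds)$,
\begin{equation}\label{frullani}
\Log(1+g/s)=\int_0^\infty e^{iks}\,\frac{1-e^{ikg}}{k}\,dk .
\end{equation}
If $h(s)=\int_0^\infty e^{iks}\phi(k)\,dk$ with $\phi\in L^2$, then $h$ is orthogonal to $\bar h$. Hence
\begin{equation}\label{hardy}
\int(\im h)^2ds=\frac12\int|h|^2ds=\pi\int_0^\infty|\phi|^2dk .
\end{equation}
The substitution $s=1/u$ turns $\Pi(du)$ into $ds/\pi$. Now \eqref{gamma} follows from \eqref{shift}--\eqref{hardy}.
\end{proof}

Until the end of the proof of Theorem \ref{main} we assume, by homogeneity, that $\|f\|\le1$. We truncate \eqref{gamma} by setting
\[
Q_\eta(H)=\sum_x\int_{N^{-3}}^{N}\Big|\int\theta(H,E+i\eta)_{x,k}\,df(E)\Big|^2dk\qquad\text{for }\eta\ge N^{-2},
\]
and $Q_\eta=0$ for $\eta<N^{-2}$. Then $0\le Q_\eta\le\Gamma(X_\eta)$ and $Q_\eta\le N^4$. The next estimate is the heart of the paper.

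\begin{lem}\label{key}
Let $y,\eta>0$ and let $H$ be Hermitian. Suppose that, for every $w$ and every $E$ in the support of $df$,
\begin{equation}\label{kappa}
\int u^2\,\im G_{ww}\big(H+u\chi_w,\,E+i(y+\eta)\big)\,m_w(du)\le\kappa .
\end{equation}
Then
\[
\Gamma_m(P_yQ_\eta)(H)\le\frac{\kappa\,\ell}{y\eta}\;P_yQ_\eta(H).
\]
For $m_w=\Pi$, condition \eqref{kappa} always holds with $\kappa=1$.
\end{lem}

\begin{proof}
By \eqref{rank}, the Green function in \eqref{kappa} has the form $(u+\zeta)^{-1}$ with $\im\zeta<0$. Its imaginary part has $du$-integral $\pi$, which proves the last claim. For the rest we may assume $\eta\ge N^{-2}$.

In this proof $V$ has i.i.d.\ Cauchy entries of parameter $y$, and $\E_w$ is the average over $V_w$. Let $\mathcal A$ be the class of Hilbert space valued functions that are bounded on the set $\{V:\im V_w\le0\text{ for all }w\}$ and holomorphic in a neighbourhood of it.

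\smallskip
\emph{Step 1: difference quotients.} For real $u\neq0$ put
\[
\tau_{w,u}=\frac{iu}{2y}\,\frac{V_w-iy}{V_w-u+iy},\qquad
S_{w,u}\Psi=\tau_{w,u}\,\big(\Psi-\Psi^{w,u}\big),
\]
where $\Psi^{w,u}$ is $\Psi$ evaluated at $V_w=u-iy$. The pole cancels, so $S_{w,u}$ maps $\mathcal A$ to itself. For real $V_w$, a direct computation gives
\begin{equation}\label{lr}
1+2\re\tau_{w,u}=\frac{g_y(V_w-u)}{g_y(V_w)},\qquad
|\tau_{w,u}|^2=\frac{u^2}{4y^2}\,\frac{g_y(V_w-u)}{g_y(V_w)} .
\end{equation}
On the real axis, $\overline{\tau_{w,u}}$ agrees with a function in $\mathcal A$ that vanishes at $V_w=-iy$. Therefore $\E_w[\overline{\tau_{w,u}}\,\Psi]=0$ for every $\Psi\in\mathcal A$. In particular $\E\tau_{w,u}=0$, and
\begin{equation}\label{toep}
\E_w\langle\Psi_1,S_{w,u}\Psi_2\rangle=\E_w\big[\tau_{w,u}\langle\Psi_1,\Psi_2\rangle\big],\qquad\Psi_1,\Psi_2\in\mathcal A .
\end{equation}

Call $\Psi\in\mathcal A$ \emph{inner} if $\|\Psi(V)\|=1$ for all real $V$. Let $\Psi$ be inner and $w\ne w'$. Applying \eqref{toep} first in $V_w$ and then in $V_{w'}$, we get
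\begin{equation}\label{orth}
\E\langle S_{w',u'}\Psi,S_{w,u}\Psi\rangle=\E\big[\tau_{w,u}\,\overline{\tau_{w',u'}}\,\|\Psi\|^2\big]=0 .
\end{equation}
Under the shifted density $g_y(V_w-u)$ the mean of $\Psi$ is $\Psi^{w,u}$. So the second identity in \eqref{lr} gives
\begin{equation}\label{norm}
\E_w\|S_{w,u}\Psi\|^2=\frac{u^2}{4y^2}\big(1-\|\Psi^{w,u}\|^2\big).
\end{equation}

\emph{Step 2: inner functions built from the resolvent.} Fix $k>0$ and $E$ in the support of $df$. Let $G=(H+V-E-i\eta)^{-1}$, and define
\[
\Psi_x=\Big(e^{ikG_{xx}},\ \big(\sqrt{2\eta}\,e^{iqG_{xx}}\,Ge_x\big)_{0<q<k}\Big)\in\mathbb C\oplus L^2\big((0,k);\mathbb C^\Lambda\big).
\]
Then $\Psi_x\in\mathcal A$, and
\[
1-\|\Psi_x\|^2=2\big(\im G_{xx}-\eta\|Ge_x\|^2\big)\int_0^ke^{-2q\im G_{xx}}dq .
\]
By \eqref{ward}, $\Psi_x$ is inner. When $V_w=u-iy$ and the other coordinates are real, \eqref{ward} also gives $\im G_{xx}-\eta\|Ge_x\|^2=y|G_{wx}|^2$ and $\sum_x|G_{wx}|^2\le\eta^{-1}\im G_{ww}$. We insert these into \eqref{norm} and average over the other coordinates, which sets them equal to $-iy$. The result is
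\begin{equation}\label{infl}
\sum_x\E\|S_{w,u}\Psi_x\|^2\le\frac{k\,u^2}{2y\eta}\,\im G_{ww}\big(H+u\chi_w,\,E+i(y+\eta)\big).
\end{equation}

Let $v_w$ be bounded real functions with compact support in $\R\setminus\{0\}$, such that $\sum_w\int v_w^2\,dm_w\le1$. Put
\[
S_v=\sum_w\int v_w(u)\,S_{w,u}\,m_w(du).
\]
By \eqref{orth}, the terms of $S_v\Psi_x$ with different $w$ are orthogonal. The Cauchy--Schwarz inequality in $u$, followed by \eqref{infl} and \eqref{kappa}, gives
\begin{equation}\label{bessel}
\begin{split}
\sum_x\E\big|S_ve^{ikG_{xx}}\big|^2&\le\sum_x\E\|S_v\Psi_x\|^2\\
&\le\sum_w\Big(\int v_w^2\,dm_w\Big)\int\sum_x\E\|S_{w,u}\Psi_x\|^2\,m_w(du)\le\frac{k\kappa}{2y\eta}.
\end{split}
\end{equation}

\emph{Step 3: duality.} Let $\Theta(V)$ be the restriction of $\int\theta(H+V,E+i\eta)\,df(E)$ to $N^{-3}\le k\le N$. Then $\Theta\in\mathcal A$ and $P_yQ_\eta(H)=\E\|\Theta\|^2$. The operator $S_v$ annihilates constants. So \eqref{bessel} and $\|f\|\le1$ give
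\[
\E\|S_v\Theta\|^2\le\int_{N^{-3}}^N\frac{k\kappa}{2y\eta}\,\frac{dk}{\pi^2k^2}=\frac{2\kappa\log N}{\pi^2y\eta}.
\]
By the first identity in \eqref{lr} and by \eqref{toep}, $D_{w,u}P_yQ_\eta(H)=2\re\E\langle\Theta,S_{w,u}\Theta\rangle$. Hence
\[
\Big|\sum_w\int v_w(u)\,D_{w,u}P_yQ_\eta(H)\,m_w(du)\Big|^2\le4\,\E\|\Theta\|^2\;\E\|S_v\Theta\|^2\le\frac{\kappa\,\ell}{y\eta}P_yQ_\eta(H).
\]
Taking the supremum over $v$ completes the proof.
\end{proof}

Put $t_*=1-N^{-2}$ and
\[
R_t=\int_t^1P_{s-t}Q_{1-s}\,ds .
\]
Then $0\le R_t\le N^4$, and $R_t=0$ for $t\ge t_*$. Up to the truncation, $R_t(H_t)$ is the conditional variance of $\Tr f(H_1)$ at time $t$.

\begin{lem}\label{remain}
(a) We have $\E\int_0^1\big(\Gamma(X_{1-t})-Q_{1-t}\big)(H_t)\,dt\le4$. Consequently $0\le\sigma^2(A)-R_0(A)\le4$.

(b) Let $t<t_*$, and suppose that \eqref{kappa} holds at $H$ with $y+\eta=1-t$. Then
\[
\Gamma_m(R_t)(H)\le C\kappa\ell^2\,\frac{1+R_t(H)}{1-t}.
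\]
\end{lem}

\begin{proof}
(a) Write $\eta=1-t$. We use $|1-e^{ikg}|\le\min(2,k|g|)$ for $\im g\ge0$. This bound gives $\int_0^\infty|\theta_{x,k}|^2dk\le|G_{xx}|$. By \eqref{ward} and \eqref{wegner}, $\E|G_{xx}(H_t,E+i\eta)|^2\le\eta^{-1}$. Thus the range $\eta<N^{-2}$ contributes at most $N\int_0^{N^{-2}}\eta^{-1/2}d\eta=2$.

In the range $\eta\ge N^{-2}$, the values $k<N^{-3}$ contribute at most $N\cdot N^{-3}\int_{N^{-2}}^1\eta^{-2}d\eta\le1$. The values $k>N$ contribute at most $4/\pi^2$. The second claim follows from \eqref{sigma}.

(b) Minkowski's inequality and Lemma \ref{key} give
\[
\Gamma_m(R_t)^{1/2}\le\sqrt{\kappa\ell}\int_t^{t_*}\frac{(P_{s-t}Q_{1-s})^{1/2}}{\sqrt{(s-t)(1-s)}}\,ds .
\]
Since $Q_{1-s}\le N^4$ and $1-s\ge N^{-2}$, the part $s-t\le N^{-6}$ of the integral is at most $2$. On the remaining part,
\[
\int\frac{ds}{(s-t)(1-s)}=\frac1{1-t}\int\Big(\frac1{s-t}+\frac1{1-s}\Big)ds\le\frac{8\ell}{1-t}.
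\]
By the Cauchy--Schwarz inequality, that part is at most $(8\ell R_t/(1-t))^{1/2}$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{matrix}.}
Define the bounded processes
\[
M_t=X_{1-t}(H_t)-X_1(A),\qquad r_t=\ell^3+R_t(H_t).
\]
Then $M_0=0$, $M_1=\Tr f(H_1)-\E\Tr f(H_1)$ and $r_1=\ell^3$. Apply \eqref{ito} to $F=X_0$ with $s=1$. Apply it also to $F=Q_{1-s}$, and integrate over $s$ using the stochastic Fubini theorem. This gives
\begin{align*}
dM_t&=\sum_x\int D_{x,u}X_{1-t}(H_{t-})\,\tilde n_x(dt,du),\\
dr_t&=-Q_{1-t}(H_t)\,dt+\sum_x\int D_{x,u}R_t(H_{t-})\,\tilde n_x(dt,du).
\end{align*}
Below, all functions under a time integral are evaluated at $H_t$. Put
\[
\mathcal I_1=\E\int_0^1\frac{\Gamma(X_{1-t})}{r_t}\,dt,\qquad\mathcal I_2=\E\int_0^1\frac{\Gamma(R_t)}{r_t}\,dt .
\]
In It\^o's formula for $\log r_t$ the jump correction is nonpositive, by concavity. Hence $\E\int_0^1Q_{1-t}\,r_t^{-1}dt\le\log(r_0/r_1)\le\log(1+N^4)$. Lemma \ref{remain}, with $\kappa=1$, now gives
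\begin{equation}\label{I12}
\mathcal I_1\le C\ell,\qquad\mathcal I_2\le C\ell^2\int_0^{t_*}\frac{dt}{1-t}\le C\ell^3 .
\end{equation}

Let $\varphi$ be $1$-Lipschitz, and put $U(q,r)=\E\varphi(q+\sqrt rZ)$. Then $U_r=\frac12U_{qq}$, and $|\partial_q^jU|\le Cr^{(1-j)/2}$ for $1\le j\le4$. We claim that, for $|\alpha|\le1$, $r>0$ and $r+\beta>0$,
\begin{equation}\label{taylor}
\big|U(q+\alpha,r+\beta)-U-\alpha U_q-(\beta+\alpha^2)U_r\big|\le C\Big(\frac{\alpha^2+|\alpha\beta|}{r}+\frac{\beta^2}{r^{3/2}}\Big),
\end{equation}
where $U,U_q,U_r$ are evaluated at $(q,r)$. Taylor's formula in $q$ proves this for $\beta=0$. It remains to bound $U(q+\alpha,r+\beta)-U(q+\alpha,r)-\beta U_r$. If $|\beta|\le r/2$, Taylor's formula bounds it by $C(|\alpha\beta|r^{-1}+\beta^2r^{-3/2})$. If $|\beta|>r/2$, its modulus is at most
\[
|\sqrt{r+\beta}-\sqrt r|+C|\beta|r^{-1/2}\le C\beta^2r^{-3/2}.
\]
This proves \eqref{taylor}.

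We apply It\^o's formula to $U(M_t,r_t)$, and use \eqref{taylor} with $\alpha=D_{x,u}X_{1-t}$ and $\beta=D_{x,u}R_t$. Lemma \ref{qv} ensures that $|\alpha|\le1$. The terms $\alpha^2U_r$ combine with the drift of $r_t$ to give $U_r(\Gamma(X_{1-t})-Q_{1-t})$, and $|U_r|\le C$ since $r_t\ge1$. Using Lemma \ref{remain}(a), the Cauchy--Schwarz inequality and \eqref{I12}, we obtain
\[
|\E U(M_1,r_1)-U(0,r_0)|\le C\big(1+\mathcal I_1+\sqrt{\mathcal I_1\mathcal I_2}+\ell^{-3/2}\mathcal I_2\big)\le C\ell^2 .
\]
Finally,
\[
|\E U(M_1,r_1)-\E\varphi(M_1)|\le\ell^{3/2},\qquad
|U(0,r_0)-\E\varphi(\sigma(A)Z)|\le|r_0-\sigma^2(A)|^{1/2}\le C\ell^{3/2}.
\]
Since $\ell\le3\log N$, the theorem follows. \qed

\medskip
For the Anderson model we must also average over $\mu_2$. The conditional variance is handled by Lemma \ref{remain}(b), with a different choice of $m$. The conditional mean is a function with exponentially decaying dependence, and it is treated in the Appendix.

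\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Take $\Lambda=\Lambda_L$ and $A=\Delta_L+a$, where the $a_x$ are i.i.d.\ with law $\mu_2$ and independent of $\xi$. Then $H_1$ has the law of $H^\omega_L$. Given $a$, the variable $X=\Tr f(H_1)$ has mean $T(a)=X_1(A)$ and standard deviation $\sigma(A)$.

We first show that $\sigma(A)$ is concentrated. For $z=E+i$ and $G=G(A,z)$ we have $(a_w-z)Ge_w=e_w-G\Delta_Le_w$. Hence, for every real vector $a$,
\begin{equation}\label{tail}
\im G_{ww}=\|Ge_w\|^2\le\frac{C}{1+(a_w-E)^2}.
\end{equation}
Fix $a$. Let $m_w$ be the image under $b\mapsto b-a_w$ of the restriction of $\mu_2$ to $\{b:|b|\ge|a_w|,\ b\ne a_w\}$. On this set $(b-a_w)^2\le4b^2$. We apply \eqref{tail} with $a_w$ replaced by $b$. It shows that \eqref{kappa} holds at $H=A$, with $y+\eta=1$ and $\kappa=C(1+K^2)$.

Put $\Phi(a)=(1+R_0(A))^{1/2}$, and let $a^{w,b}$ be $a$ with $a_w$ replaced by $b$. The Efron--Stein inequality, the symmetry between $a_w$ and $b$, and Lemma \ref{remain}(b) give
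\[
\Var\Phi\le\sum_w\E\int_{|b|\ge|a_w|}\big(\Phi(a^{w,b})-\Phi(a)\big)^2\mu_2(db)\le\E\frac{\Gamma_m(R_0)(A)}{1+R_0(A)}\le C\ell^2 .
\]
By Lemma \ref{remain}(a), $|\sigma(A)-\Phi(a)|\le2$. With $\bar\sigma^2=\E\sigma^2(A)$ we conclude that
\begin{equation}\label{conc}
\E|\sigma(A)-\bar\sigma|\le2\sqrt{\Var\sigma(A)}\le C\ell .
\end{equation}

Let $Z,Z'$ be independent standard normal variables, independent of $a$. Consider the four variables
\[
X-\E X,\qquad T-\E T+\sigma(A)Z,\qquad T-\E T+\bar\sigma Z,\qquad\sqrt{\Var T}\,Z'+\bar\sigma Z .
\]
The distance $d_W$ between the first two is at most $C\ell^2$, by Theorem \ref{matrix} applied conditionally on $a$. The next distance is at most $C\ell$, by \eqref{conc}. The last is at most $\mathcal G(T)\le C\sqrt\ell$, by Proposition \ref{app}. The fourth variable is a centred Gaussian with variance $\Var T+\bar\sigma^2=\Var X$. \qed

\medskip
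We turn to the variance, still with $A=\Delta_L+a$. The lower bound uses the fact that $A$ is real. The first inequality below is a version of Minami's determinant estimate \cite{M}.

\begin{lem}\label{minami}
Let $0<\eta<1$ and $E\in\R$. Put $G=G(H_{1-\eta},E+i\eta)$, $Y=\im G$ and $p_x=Y_{xx}$. For every real antisymmetric matrix $J$,
\begin{equation}\label{JY}
\E\Tr(J^{T}YJY)\le\Tr J^TJ .
\end{equation}
Consequently, for $r\ge1$,
\begin{equation}\label{two}
\E\sum_{x,w}|x-w|^2|G_{xw}|^2\le\frac{CN}{\eta^2},\qquad
\E\sum_{|x-w|\le r}p_xp_w\le CN\Big(r^d+\frac1\eta\Big).
\end{equation}
\end{lem}

\begin{proof}
Fix $a$, and consider the quadratic form $\mathcal B(Y)=\Tr(J^TYJY)$ on real symmetric matrices. If $h=h_1+ih_2$ with real vectors $h_1,h_2$, then
\begin{equation}\label{neg}
\mathcal B\big(\im(hh^T)\big)=\mathcal B(h_1h_2^T+h_2h_1^T)=-2(h_1^TJh_2)^2\le0 .
\end{equation}
We replace the coordinates of $V=\xi(1-\eta)$ by $-i(1-\eta)$, one at a time. All intermediate resolvents are complex symmetric. Let $G'$ and $G''$ be the resolvents before and after the replacement at $w$. By \eqref{rank}, $G'-G''$ has the form $hh^T$, and its average over $V_w$ is zero. So \eqref{neg} gives $\E_w\mathcal B(\im G')\le\mathcal B(\im G'')$.

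After all replacements, $\E\mathcal B(Y)\le\mathcal B(Y_0)$ with $Y_0=\im G(A,E+i)$. Since $0\le Y_0\le1$, this proves \eqref{JY}.

Let $\hat x_j$ be multiplication by the $j$th coordinate, and take $J=[\Delta_L,\hat x_j]$. Then $[\hat x_j,G]=GJG$. By \eqref{ward}, its squared Hilbert--Schmidt norm is $\eta^{-2}\mathcal B(Y)$. Since $\Tr J^TJ\le CN$, the first bound in \eqref{two} follows.

For $J=e_xe_w^T-e_we_x^T$, inequality \eqref{JY} gives $\E(p_xp_w-Y_{xw}^2)\le1$. By \eqref{wegner}, $\E\Tr Y^2\le\eta^{-1}\E\Tr Y\le N/\eta$. Summation gives the second bound.
\end{proof}

\noindent{\bf Proof of Theorem \ref{variance}.}
Let $f=1_{[E,E+\delta)}$ with $\delta=|I|\le1/4$. In the notation of the previous proof,
\[
\Var\mathcal N_L(I)=\Var T+\E\sigma^2(A).
\]

\emph{Upper bound.} By interlacing, a change of one $a_x$ changes $T$ by at most the total variation of $g_1*f$, which is at most $\delta$. Hence $\Var T\le N\delta^2$.

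By \eqref{ward}, $|(G^2)_{xx}|\le\im G_{xx}/\im z$. Therefore
\[
\|\partial_z\theta(H,z)\|^2=\sum_x\frac{|(G^2)_{xx}|^2}{2\pi^2\im G_{xx}}\le\frac{\im\Tr G(H,z)}{(\im z)^2}.
\]
Join $E+i\eta$ to $E+\delta+i\eta$ by going up by $\delta$, across, and down. Along this path $\int|dz|/\im z\le3\log(1+\delta/\eta)$. By \eqref{gamma}, \eqref{wegner} and Minkowski's inequality,
\[
\E\Gamma(X_\eta)(H_{1-\eta})\le9N\log^2(1+\delta/\eta).
\]
Integrating over $\eta$ in \eqref{sigma} gives $\sigma^2(A)\le CN\delta$.

\smallskip
\emph{Lower bound.} In \eqref{sigma}, bound the second moment of each $D_{x,u}X_{1-t}(H_t)$ from below by its variance given $a$. Then apply \eqref{iso} to that variance. Since $D_{x,u}$ commutes with $P_y$, we obtain
\begin{equation}\label{second}
\Var\mathcal N_L(I)\ge\int_0^1\eta\;\E\sum_{x,w}\Gamma_{xw}(\eta)\,d\eta,
\end{equation}
where
\[
\Gamma_{xw}(\eta)=\iint\big|D_{w,u'}D_{x,u}X_\eta(H_{1-\eta})\big|^2\,\Pi(du)\Pi(du').
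\]

Fix $\eta\in[\delta,1/2]$. Put $z=E+i\eta$, $G=G(H_{1-\eta},z)$, $\tilde G=G(H_{1-\eta},z+\delta)$ and $p_x=\im G_{xx}$. For real $\varepsilon$, the ratio $|\varepsilon-z|/|\varepsilon-z-\delta|$ lies in $[1/2,2]$. Together with $\tilde G-G=\delta G\tilde G$ and \eqref{ward}, this gives
\begin{equation}\label{close}
\im\tilde G_{xx}\ge\frac{p_x}4,\qquad|\tilde G_{xw}-G_{xw}|\le\frac{2\delta}{\eta}\sqrt{p_xp_w}.
\end{equation}
Let $B\ge1$ be a constant, to be chosen below. Call a pair $(x,w)$ \emph{good} if
\[
|G_{xw}|\le B\sqrt{p_xp_w}\qquad\text{and}\qquad|x-w|\le B\eta^{-1/2}.
\]
The case $x=w$ is allowed. In what follows $G_{xw}^2$ means $(G_{xw})^2$.

We first claim that every good pair satisfies
\begin{equation}\label{pair}
\Gamma_{xw}(\eta)\ge c_B\,\frac{|\tilde G_{xw}^2-G_{xw}^2|^2}{p_xp_w}.
\end{equation}
Put $s=1/u$, $s'=1/u'$ and
\[
\psi=\Log\big(1+uG_{xx}(H_{1-\eta}+u'\chi_w,z)\big)-\Log(1+uG_{xx}).
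\]
Define $\tilde\psi$ in the same way at $z+\delta$. By \eqref{shift}--\eqref{hardy}, applied in the variable $s$, and by \eqref{rank},
\[
\Gamma_{xw}(\eta)=\frac1{2\pi^4}\iint|\psi-\tilde\psi|^2\,ds\,ds',\qquad
e^{\psi}=1-\frac{G_{xw}^2}{(s+G_{xx})(s'+G_{ww})}.
\]
For a good pair, \eqref{close} bounds $|e^\psi|$ and $|e^{\tilde\psi}|$ by $1+16(B+2)^2$. Hence $|\psi-\tilde\psi|\ge c_B|e^\psi-e^{\tilde\psi}|$.

Restrict the integral to the rectangle $|s+\re G_{xx}|\le p_x$, $|s'+\re G_{ww}|\le p_w$. There $|s+G_{xx}|$ and $|s+\tilde G_{xx}|$ are at most $4p_x$, and likewise for $w$. Thus $256\,p_x^2p_w^2\,|e^\psi-e^{\tilde\psi}|$ is at least the modulus of
\[
\tilde G_{xw}^2(s+G_{xx})(s'+G_{ww})-G_{xw}^2(s+\tilde G_{xx})(s'+\tilde G_{ww}).
\]
This polynomial is affine in each variable, and its coefficient of $ss'$ is $\tilde G_{xw}^2-G_{xw}^2$. The four centred monomials are orthogonal on the rectangle. So the squared $L^2$ norm of the polynomial there is at least $\frac49p_x^3p_w^3|\tilde G_{xw}^2-G_{xw}^2|^2$. This proves \eqref{pair}.

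Next we show that the good pairs carry enough weight. Put $j_{xw}=\im(\overline{G_{xw}}\,\tilde G_{xw})$. Then
\begin{equation}\label{j}
2|j_{xw}|\le|\tilde G_{xw}^2-G_{xw}^2|,\qquad|j_{xw}|\le|G_{xw}|\,|\tilde G_{xw}-G_{xw}|.
\end{equation}
The first inequality holds because $2j_{xw}$ is the imaginary part of $\overline{(\tilde G_{xw}+G_{xw})}\,(\tilde G_{xw}-G_{xw})$. If $\varepsilon_n$ are the eigenvalues of $H_{1-\eta}$, then
\[
\sum_{x,w}j_{xw}=\im\Tr G^*\tilde G=\sum_n\frac{\eta\delta}{|\varepsilon_n-z|^2|\varepsilon_n-z-\delta|^2}\ge\frac{\delta}{4\eta^3}\,\#\{n:\varepsilon_n\in[E,E+\eta]\}.
\]
By \eqref{lloyd} and Jensen's inequality, the mean density of these eigenvalues at a point $\varepsilon\in[-K,K+1]$ is
\[
\E\Tr g_{1-\eta}(A-\varepsilon)\ge\frac1{2\pi}\sum_x\E\frac1{1+\|(A-\varepsilon)e_x\|^2}\ge cN .
\]
Here we used $\|(A-\varepsilon)e_x\|\le\|\Delta_L\|+|a_x|+K+1$. Therefore $\E\sum_{x,w}j_{xw}\ge c_0N\delta\eta^{-2}$, with $c_0>0$ independent of $B$.

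By \eqref{ward} and \eqref{wegner}, $\E\sum_{x,w}|G_{xw}|^2\le N/\eta$ and $\E\sum_{x,w}|\tilde G_{xw}-G_{xw}|^2\le N\delta^2/\eta^3$. If $|G_{xw}|>B\sqrt{p_xp_w}$, then \eqref{close} and \eqref{j} give $|j_{xw}|\le2\delta|G_{xw}|^2/(B\eta)$. Such pairs contribute at most $2N\delta/(B\eta^2)$ to $\E\sum|j_{xw}|$. By \eqref{j} and \eqref{two}, the pairs with $|x-w|>B\eta^{-1/2}$ contribute at most
\[
\Big(\frac{CN}{B^2\eta}\Big)^{1/2}\Big(\frac{N\delta^2}{\eta^3}\Big)^{1/2}\le\frac{CN\delta}{B\eta^2}.
\]
We fix $B$ so large that these two contributions total at most $\frac12c_0N\delta\eta^{-2}$. Then \eqref{j} gives
\[
\E\sum_{(x,w)\text{ good}}|\tilde G_{xw}^2-G_{xw}^2|\ge c_0N\delta\eta^{-2}.
\]

The Cauchy--Schwarz inequality, \eqref{pair} and the second bound in \eqref{two} now yield
\[
\E\sum_{x,w}\Gamma_{xw}(\eta)\ge c\,\frac{(N\delta\eta^{-2})^2}{N(\eta^{-d/2}+\eta^{-1})}.
\]
Inserting this into \eqref{second}, we conclude that
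\[
\Var\mathcal N_L(I)\ge cN\delta^2\int_\delta^{1/2}\eta^{-3+\max(1,d/2)}\,d\eta\ge cN\,v_d(\delta).
\]
This completes the proof. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{clt}.}
Theorem \ref{main} gives
\[
d_W(Z_L,Z)\le C(\log L)^2\big(\Var\mathcal N_L(I_L)\big)^{-1/2}.
\]
In case (i), Theorem \ref{variance} gives $\Var\mathcal N_L(I_L)\ge cL^{d(1-\gamma/\gamma_d)}$ for large $L$. For $d\le2$ and $|I_L|\le\lambda/4$, it gives $\Var\mathcal N_L(I_L)\ge cL^d|I_L|$. Both parts follow. \qed

\appendix
\section{Appendix}

Here we treat the conditional mean $T(a)=X_1(\Delta_L+a)$, where the $a_x$ are i.i.d.\ with law $\mu_2$ and $\|f\|\le1$. We use Stein's method, in the spirit of \cite{C}.

We also use the Combes--Thomas estimate \cite[Chapter 10]{AW} in the following form. For $G=G(\Delta_L+a,E+i)$ one has $|G_{xw}|\le Ce^{-c|x-w|}$, uniformly in $L$, in $E\in\R$ and in the real vector $a$. All constants below depend only on $d$ and on the original value of $\lambda$.

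\begin{prop}\label{app}
For every probability measure $\mu_2$ we have $\mathcal G(T)\le C\sqrt\ell$.
\end{prop}

\begin{proof}
Let $\tau^2=\Var T$. Since $\mathcal G(T)\le2\tau$, we may assume $\tau\ge1$. Order the sites, let $\E_x$ be the average over $a_x$, and put
\[
\alpha_x=T-\E_xT,\qquad\beta_x=\E[\alpha_x\mid a_w,\ w\le x],\qquad\Sigma=\sum_x\E\alpha_x^2 .
\]
The $\beta_x$ are the martingale differences of $T$. Thus $\E_x\beta_x=0$, $\sum_x\beta_x=T-\E T$, and $\sum_x\E\alpha_x\beta_x=\sum_x\E\beta_x^2=\tau^2\le\Sigma$. By Lemma \ref{qv}, $|\alpha_x|\le1$.

Let $x\ne w$ and $z=E+i$. The resolvent equation gives
\[
\partial_{a_x}\partial_{a_w}T=-\frac1\pi\int\im(G_{xw}^2)\,df(E),\qquad
(a_x-z)(a_w-z)G_{xw}=(\Delta_LG\Delta_L-\Delta_L)_{xw}.
\]
By the Combes--Thomas estimate, $\iint_{\R^2}|\partial_{a_x}\partial_{a_w}T|\,da_x\,da_w\le Ce^{-c|x-w|}$. So any change of $a_w$ changes $\alpha_x$ and $\beta_x$ by at most $Ce^{-c|x-w|}$. This is trivially true for $w=x$ as well. Let $\alpha_x^{(w)}$ denote $\alpha_x$ after resampling $a_w$. The Efron--Stein and Cauchy--Schwarz inequalities give
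\begin{equation}\label{A1}
\Var\sum_x\alpha_x\beta_x\le C\sum_w\E\Big(\sum_xe^{-c|x-w|}\big(|\beta_x|+|\alpha_x^{(w)}|\big)\Big)^2\le C\Sigma .
\end{equation}

Put $W=(T-\E T)/\tau$. For a $1$-Lipschitz $\varphi$, Stein's equation $\phi'(q)-q\phi(q)=\varphi(q)-\E\varphi(Z)$ has a solution with $|\phi'|\le1$ and $|\phi''|\le2$, see \cite[Lemma 2.4]{CGS}. Since $W-\alpha_x/\tau$ does not depend on $a_x$,
\[
\E W\phi(W)=\frac1\tau\sum_x\E\,\beta_x\big(\phi(W)-\phi(W-\alpha_x/\tau)\big).
\]
We expand $\phi$ to second order, and use \eqref{A1} and $|\alpha_x|\le1$. This gives
\begin{equation}\label{A2}
\mathcal G(T)=\tau\,d_W(W,Z)\le\frac1\tau\Big(\Var\sum_x\alpha_x\beta_x\Big)^{1/2}+\frac1{\tau^2}\sum_x\E|\beta_x|\alpha_x^2\le\frac{C\sqrt\Sigma}{\tau}.
\end{equation}

It remains to show that $\Sigma\le C\ell\tau^2$. In \eqref{X} write
\[
\arctan\varepsilon=\int_0^\infty e^{-t}\,\frac{\sin t\varepsilon}{t}\,dt,
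\]
and expand $\Tr e^{it(\Delta_L+a)}$ in the Dyson series in powers of $\Delta_L$. The term of order $n$ is bounded by $N(t\|\Delta_L\|)^n/n!$. It is a sum over closed paths, and each summand depends on at most $n+1$ coordinates of $a$.

Discard first the range $t>2\ell$, and then the orders $n>n_0=\lceil C\ell\rceil$. For large $C$, each step changes $T$ by at most $1/N$, uniformly in $a$. Call the result $T'$. Its Hoeffding decomposition $T'=\sum_ST'_S$ involves only sets with $|S|\le n_0+1$. Hence
\[
\sum_x\E(T'-\E_xT')^2=\sum_S|S|\,\E(T'_S)^2\le(n_0+1)\Var T' .
\]
Since $|T-T'|\le2/N$ and $\tau\ge1$, we get $\Sigma\le C\ell\tau^2$. The proposition follows from \eqref{A2}.
\end{proof}

\end{document}
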